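# The Optimal Mini-Batch Trade-off for Byzantine-Resilient SGD on Finite Datasets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data and Diggavi analyzed distributed SGD in which every worker samples $b$ of its $n$ data points without replacement, while a mobile adversary corrupts a new $\epsilon$ fraction of the workers in each round. The stochastic part of their error bound decreases like $1/b$. For large datasets and many workers, we determine the smallest error that any master can achieve in this model. Our bounds match up to a $\mathrm{polylog}(1/\epsilon)$ factor in one term, for all batch sizes outside two arbitrarily narrow windows.

The optimal error has sharp thresholds at $b=2\epsilon n$ and $b=(1-2\epsilon)n$, and it is not monotone in $b$. Suppose the local gradients agree and the per-sample variance is at most $\sigma^2$. Up to the first threshold, the error is $\Theta(\epsilon\sigma^2/b)$. There it drops by a factor of about $\epsilon^{-1/3}$, and it then follows the law $\epsilon^2\sigma^2n^{2/3}/b^{5/3}$ until $b=n/2$. At the second threshold it *rises* by a factor of about $\epsilon^{-1/3}$. We also determine the dependence on gradient dissimilarity, which does not simply add to the sampling error.

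The lower bound hides a shift of the mean in an arithmetic progression of data points. The upper bound shows that no dataset can hide much more, because the number of data points in an interval is an integer.

## 1 Introduction

In Byzantine-resilient stochastic gradient descent (SGD), a master trains a model from the gradients reported by $R$ workers, an $\epsilon$ fraction of whom may lie. Sampling noise gives the liars room to hide. A natural defense is therefore to increase the mini-batch size $b$.

Data and Diggavi [DD20] quantified this defense. In their model, the local datasets are arbitrary and finite, batches are drawn without replacement, and the adversary may move between rounds. With local variance at most $\sigma^2$ and gradient dissimilarity at most $\kappa^2$, their algorithm reaches squared gradient norm $O\big(\kappa^2+\frac{\sigma^2}{b}(1+\frac dR)\big)$ in dimension $d$. We ask how far a better master can improve this trade-off.

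Existing lower bounds suggest that the stochastic term should be $\epsilon\sigma^2/b$, since a general gradient oracle of variance $s^2$ forces error $\Omega(\epsilon s^2)$ against a mobile adversary [KHJ21]. That argument uses a large gradient which appears with probability of order $\epsilon$. In a dataset of size $n$, however, every point appears with probability exactly $b/n$. Once $b/n$ is well above $\epsilon$, no point is rare enough. We show that the answer then changes by polynomial factors in $\epsilon$.

### 1.1 Our contributions

For $1\le b\le n-1$, define

$$m=\min\{b,n-b\},\qquad p=\frac mn,\qquad s^2=\frac{\sigma^2m}{b^2}.\tag{1}$$

Up to a constant, $s^2$ is the worst-case variance of a mini-batch gradient. For $b\le n/2$ it equals $\sigma^2/b$. Under the conditions in Section 3, we show that the optimal squared gradient norm is

$$
\begin{cases}
\epsilon^2\kappa^2+\epsilon s^2, & p<2\epsilon,\\[4pt]
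\epsilon^2\left(\kappa^2+\dfrac{s^2}{p^{2/3}}+\min\left\{\dfrac{\kappa^2}{p^2},\dfrac{s^2}{p}\right\}\right), & p>2\epsilon.
\end{cases}\tag{2}
$$

This holds up to constants, and up to logarithms in the $p^{-2/3}$ term.

- **Lower bound.** No master can beat (2), whatever its queries, memory, randomness and running time (Theorem 1). The hard instances are quadratics, and the adversary never looks at the honest replies.

- **Matching upper bound.** A minimum-distance decoder attains (2) for smooth strongly-convex and non-convex objectives in every dimension, using polynomially many rounds (Theorem 2). We do not claim that it is computationally efficient.

- **Larger batches can be worse.** For $\kappa=0$ and small $\epsilon$, increasing $b$ from $(1-2.1\epsilon)n$ to $(1-1.9\epsilon)n$ multiplies the optimal error by $\epsilon^{-1/3+o(1)}$.

- **A cube-root law for subset sums.** Suppose the batch averages of two lists of numbers, each list of variance at most $\sigma^2$, are within total variation distance $\delta$. For $\delta$ between about $1/m$ and $0.99p$, the largest possible difference of their means is $s\delta p^{-1/3}$, up to logarithms (Lemmas 3 and 4).

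### 1.2 Related work

The closest lower bound is due to Karimireddy, He and Jaggi [KHJ21]. They prove an $\Omega(\epsilon s^2)$ error for permutation-invariant algorithms over $T$ rounds when $\epsilon R\gtrsim\log T$. They also observe that it applies to all algorithms if the corrupt set can move. Ruan, Wang and Liu [RWL26] give tight error bounds for robust SGD under a more general dissimilarity condition. Both works allow an arbitrary oracle of bounded variance. Our case $p<2\epsilon$ adapts the construction of [KHJ21]. For $p>2\epsilon$, we show that their bound can be beaten for mini-batch oracles, and we find what replaces it.

Lower bounds caused by heterogeneity appear in [KHJ22, AGG+23, SPY+25]. Under a uniform dissimilarity bound, a term of order $\epsilon^2\kappa^2$ appears in [PLL24], and we claim no novelty for that term. To our knowledge, the two thresholds and the other two terms in the second line of (2) are new.

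Against a fixed corrupt set, the stochastic error can be removed using history, momentum or variance reduction [AAL18, KHJ21, WLCG20]. Dorfman, Yehya and Levy [DYL24] allow a sublinear number of identity changes. Yang, Shi and Li [YSL23] study the choice of batch size for momentum methods. In learning from untrusted batches [QV18], the learner sees the individual independent samples of each batch. Here it sees only an average over a finite population.

Several of our tools are classical. The reduction from indistinguishability to a lower bound follows [CGR18, KHJ21]. The decoder follows the minimum-distance principle of Donoho and Liu [DL88], with the halfspace distance used in [ZJS22]. Comparing fixed-size and independent sampling goes back to Hájek [Háj60]. Taking the logarithm of a characteristic function to recover the summands is standard in decompounding [EGS07], and the series we use is the signed compound Poisson expansion [Kor83]. The new ingredients are the dataset in Lemma 3 and the integrality argument in Lemma 4.

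### 1.3 Paper organization

Section 2 defines the model, and Section 3 states the results. Section 4 derives the lower bound, and Section 5 analyzes the decoder. Section 6 lists open problems. The two main lemmas and the convergence bounds are proved in the appendices.

### 1.4 Notation

Norms of vectors are Euclidean, and logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences; $C_\gamma$ may also depend on $\gamma$. For laws $P,Q$ on $\mathbb R^d$, $\mathrm{TV}(P,Q)$ is their total variation distance, and $\mathrm{dist}(P,Q)$ is the supremum of $|P(B)-Q(B)|$ over closed halfspaces $B$. Primes mark a second dataset and never denote derivatives.

## 2 Problem Setup

We use the model of [DD20], with equal dataset sizes and parameter space $\mathbb R^d$. Worker $r\in[R]$ holds differentiable losses $F_{r,1},\dots,F_{r,n}$. Let $F_r=\frac1n\sum_iF_{r,i}$, $F=\frac1R\sum_rF_r$, and $F^*=\inf F$. Fix $\sigma>0$ and $\kappa\ge0$.

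**Assumption 1 (Bounded local variances).** For all $x$ and $r$, $\frac1n\sum_i\|\nabla F_{r,i}(x)-\nabla F_r(x)\|^2\le\sigma^2$.

**Assumption 2 (Bounded gradient dissimilarity).** For all $x$ and $r$, $\|\nabla F_r(x)-\nabla F(x)\|\le\kappa$.

In each round the master broadcasts a point $x$. An honest worker $r$ draws a fresh uniform $b$-subset $H\subseteq[n]$ and replies with $\frac1b\sum_{i\in H}\nabla F_{r,i}(x)$. After $T$ rounds, the master outputs a point $\hat x$.

The workers' protocol is fixed, but the master is unrestricted. It knows all the parameters and the sender of each reply. Its queries and output may be any randomized functions of the past.

### 2.1 Adversary model

Let $0<\epsilon\le1/4$. In each round the adversary chooses at most $\epsilon R$ workers and replaces their replies. The set may change between rounds, and the datasets are never altered. As in [DD20], the set is chosen before the adversary sees that round's gradients. Our upper bound holds without this restriction.

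### 2.2 Arrays and reply laws

An *array* is a family $v=(v_{r,i})\in(\mathbb R^d)^{R\times n}$. It has rows $v_r$, row means $\bar v_r$, and grand mean $\bar v$. It is *admissible* if, for every $r$,

$$\frac1n\sum_i\|v_{r,i}-\bar v_r\|^2\le\sigma^2\quad\text{and}\quad\|\bar v_r-\bar v\|\le\kappa.$$

The gradients at any point form an admissible array. The *reply law* $P[y]$ of a row $y$ is the law of its average over a uniform $b$-subset.

**Lemma 1 (Reflection).** *Let $b>n/2$. The map $w_{r,i}=\bar v_r-\frac mb(v_{r,i}-\bar v_r)$ is a bijection from arrays admissible for $(\sigma,\kappa)$ to arrays admissible for $(\sigma m/b,\kappa)$. It preserves row means. The reply law of $w_r$ with batch size $m$ equals that of $v_r$ with batch size $b$.*

*Proof.* The first two claims are immediate. Deviations from a row mean sum to zero, so for $|H|=b$,

$$\frac1m\sum_{i\notin H}w_{r,i}=\bar v_r+\frac1b\sum_{i\in H}(v_{r,i}-\bar v_r)=\frac1b\sum_{i\in H}v_{r,i}.\qquad\square$$

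Replacing $(b,\sigma)$ by $(m,\sigma m/b)$ leaves $m$, $p$ and $s$ unchanged. In Sections 4 and 5 and Appendices A and B, we may therefore assume

$$b\le n/2,\qquad p=b/n,\qquad s^2=\sigma^2/b,\qquad \sigma^2/n=ps^2.$$

## 3 Our Results

Fix a margin $\gamma\in(0,1/2]$ and a sufficiently large absolute constant $C_0\ge1$. We call the parameters

- *subcritical* if $p\le2\epsilon(1-\gamma)$;
- *supercritical* if $p\ge2\epsilon(1+\gamma)$ and $m\ge C_0/\epsilon$.

In the supercritical case, the second condition follows from the first when $n\ge C_0/\epsilon^2$. Define

$$\Gamma_-=\epsilon^2\kappa^2+\epsilon s^2,\qquad
\Gamma_+(\lambda)=\epsilon^2\left(\kappa^2+\frac{\lambda s^2}{p^{2/3}}+\min\left\{\frac{\kappa^2}{p^2},\frac{s^2}{p}\right\}\right).$$

### 3.1 Lower bound

**Theorem 1.** *Let $d\ge1$, $\mu>0$, and $1\le T\le\frac14\exp(\gamma^2\epsilon R/8)$. For every $T$-round master, there are losses*

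$$F_{r,i}(x)=\frac\mu2\|x\|^2+v_{r,i}\,x_1,\qquad v_{r,i}\in\mathbb R,\tag{3}$$

*satisfying Assumptions 1 and 2, and an adversary, such that with probability at least $1/4$,*

$$2\mu\big(F(\hat x)-F^*\big)=\|\nabla F(\hat x)\|^2\ \ge\
\begin{cases}
c\,\Gamma_- & \text{in the subcritical case},\\
c\,\Gamma_+\big(\log^{-1/3}(1/p)\big) & \text{in the supercritical case}.
\end{cases}$$

Theorem 1 is proved in Section 4.

### 3.2 Convergence results

> **Algorithm 1: SGD with minimum-distance decoding**
>
> Start from $x^0$. For $t=0,\dots,K-1$:
>
> 1. Broadcast $x^t$ in $N$ consecutive rounds. Let $\widehat Q_r$ be the empirical law of worker $r$'s replies.
> 2. Find an admissible array $v'$ with $\frac1R\sum_r\mathrm{dist}(P[v'_r],\widehat Q_r)\le\epsilon(1+\gamma/4)$. Let $\hat g^t$ be its grand mean, or $0$ if no such array exists.
> 3. Set $x^{t+1}=x^t-\hat g^t/L$.

The constraints in step 2 are semi-algebraic in $v'$ and the replies, so a solution can be selected measurably.

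**Theorem 2 (Strongly-convex and non-convex).** *Let $F$ have an $L$-Lipschitz gradient and be bounded below, and let Assumptions 1 and 2 hold. Set $\Gamma=C\,\Gamma_-$, which is valid for every $b$. In the supercritical case one may instead set $\Gamma=C_\gamma\,\Gamma_+(\log^6(1/\epsilon))$. Let $\beta\in(0,1)$ and*

$$N\ge\frac{C\,(d+\log(RK/\beta))}{(\gamma\epsilon)^2}.$$

*Then, with probability at least $1-\beta$, Algorithm 1 satisfies the following.*

- ***Strongly-convex:*** *If $F$ is $\mu$-strongly convex, then*
$$F(x^K)-F^*\le\left(1-\frac\mu L\right)^K\big(F(x^0)-F^*\big)+\frac{\Gamma}{2\mu}.$$
- ***Non-convex:*** *In general,*
$$\frac1K\sum_{t<K}\|\nabla F(x^t)\|^2\le\frac{2L\,(F(x^0)-F^*)}{K}+\Gamma.$$

Theorem 2 is proved in Appendix C.

### 3.3 Remarks about Theorems 1 and 2

**The two thresholds.** Let $\kappa=0$ and let $\epsilon$ be small. Ignoring constants and logarithms, the optimal error is as follows.

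| $b/n$ | $1.9\epsilon$ | $2.1\epsilon$ | $1/2$ | $1-2.1\epsilon$ | $1-1.9\epsilon$ |
|---|---|---|---|---|---|
| Error, in units of $\sigma^2/n$ | $1$ | $\epsilon^{1/3}$ | $\epsilon^2$ | $\epsilon^{7/3}$ | $\epsilon^2$ |

Before the first threshold, the adversary can imitate the occasional appearance of an extreme data point. After the second, it can imitate the occasional absence of one. As a result, batches containing a $1-1.9\epsilon$ fraction of the data do essentially no better than batches containing half of it.

**Heterogeneity.** Let $2\epsilon n<b\le n/2$. The stochastic error decays like $b^{-5/3}$ when $\kappa=0$. When $\kappa\ge\sigma/\sqrt n$, it is $\epsilon^2\sigma^2n/b^2$ up to logarithms, and the first jump disappears. In between, the cross term in $\Gamma_+$ amplifies $\epsilon^2\kappa^2$ by up to $(n/b)^2$.

**Number of rounds.** Algorithm 1 uses $T=KN$ rounds. With the smallest permitted $N$, both theorems apply once $\gamma^2\epsilon R\ge C\log\frac{dK}{\gamma\epsilon\beta}$. The guarantee of [DD20] and the lower bound of [KHJ21] also require $T$ to be at most exponential in $R$.

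**Logarithmic factors.** Suppose $p\le\epsilon^{a}$ for a fixed $a>0$, as is the case near both thresholds. Then inequality (12) below replaces $\log^6$ in Theorem 2 by $\log^{2/3}$, with a constant depending on $a$. The two theorems then differ by a factor $O(\log(1/\epsilon))$.

**The condition on $m$.** Theorem 1 needs some such condition. Take $b=1$, $\kappa=0$ and $1/n\ge2\epsilon(1+\gamma)$. By (4) below, some worker's true and fitted reply laws are then at distance less than $1/n$. Their probabilities are multiples of $1/n$, so they agree on every halfspace, and the decoder is exact.

## 4 Indistinguishable Datasets

Throughout this section, $T$ satisfies the hypothesis of Theorem 1. This implies $\gamma^2\epsilon R\ge8\log4$, and in particular $\epsilon R\ge4$ and $\gamma R\ge2$.

**Lemma 2.** *Let $v,v'$ be admissible scalar arrays. Suppose there are laws $Q_r$ and numbers $\pi_r,\pi'_r\in[0,1]$ with*

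$$Q_r\ge(1-\pi_r)P[v_r],\qquad Q_r\ge(1-\pi'_r)P[v'_r],\qquad \sum_r\pi_r,\ \sum_r\pi'_r\le(1-\gamma/2)\epsilon R.$$

*Then, for every master, one of the two instances (3) admits an adversary that forces $\|\nabla F(\hat x)\|\ge|\bar v-\bar v'|/2$ with probability at least $1/4$.*

*Proof.* In the first instance, worker $r$'s honest reply at $x$ is $\mu x+Ye_1$ with $Y\sim P[v_r]$. Consider an ideal adversary that corrupts each worker $r$ independently with probability $\pi_r$ in each round. A corrupt worker draws $Y$ from $(Q_r-(1-\pi_r)P[v_r])/\pi_r$ instead. The resulting values $Y$ are independent with laws $Q_r$.

Do the same in the second instance. The output $\hat x$ then has the same law in both. The two gradients differ by $(\bar v-\bar v')e_1$ at every point. Hence, in one instance, $\|\nabla F(\hat x)\|\ge|\bar v-\bar v'|/2$ with probability at least $1/2$.

The real adversary follows the ideal one, except that it corrupts nobody when the selected set has more than $\epsilon R$ members. By the Chernoff bound, this happens in a given round with probability at most $\exp(-\gamma^2\epsilon R/8)$. The two executions therefore differ with probability at most $1/4$. $\square$

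### 4.1 Hiding a shift in an arithmetic progression

**Why a cube root?** Scale the data so that the batch sum has variance about $1$. The squares of the centered data then sum to about $1/p$. A distant data point creates a bump of mass $p$ in the law of the batch sum. Moving that point by a small $\eta$ changes both the mean and the law by about $p\eta$.

Now put $k$ points at $1,2,\dots,k$, so that their bumps merge into a plateau. Moving all of them changes the mean by $kp\eta$. The law changes mainly at the two ends of the plateau, still by about $p\eta$. The variance bound allows $k^3\approx1/p$. The next lemma makes this heuristic precise.

**Lemma 3.** *Let $0<\delta\le p$ and $b\ge C\log^2(1/\delta)$. There are rows $y,y'\in\mathbb R^n$, each of variance at most $\sigma^2$, such that*

$$\mathrm{TV}(P[y],P[y'])\le\delta\qquad\text{and}\qquad(\bar y-\bar y')^2\ge\frac{c\,s^2\delta^2}{p^{2/3}\log^{1/3}(1/p)}.$$

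We prove Lemma 3 in Appendix A.

### 4.2 Proof of Theorem 1

Each bound has at most three terms. It suffices to give a pair of arrays for each term and apply Lemma 2 to the pair for the largest one.

**The term $\epsilon^2\kappa^2$.** Let $v=0$. Let $v'$ have $\lfloor\epsilon R/2\rfloor$ rows identically equal to $\kappa$, with all other rows zero. Take $Q_r=P[v'_r]$ and $\pi'_r=0$. Take $\pi_r=1$ on the changed rows and $0$ elsewhere. The grand means differ by at least $\epsilon\kappa/4$.

**The term $\epsilon s^2$ (subcritical).** Let $j=\lfloor2\epsilon(1-\gamma)/p\rfloor$. Then $1\le j\le n$ and $\epsilon/2\le jp\le2\epsilon(1-\gamma)$. Let $z\in\mathbb R^n$ have $j$ entries equal to $\sigma\sqrt{n/j}$ and all others zero. Its variance is at most $\sigma^2$, and $\bar z^2=jps^2\ge\epsilon s^2/2$. Set

$$(v_r,v'_r)=\begin{cases}(z,\ 0),& r\le\lceil R/2\rceil,\\ (\bar z\mathbf 1,\ \bar z\mathbf 1-z),& r>\lceil R/2\rceil.\end{cases}$$

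All rows of $v$ have mean $\bar z$ and all rows of $v'$ have mean $0$, so both arrays are admissible.

For each $r$, one of the two rows is constant. The other gives the same reply unless the batch meets the $j$ special entries, which has probability at most $jp$. Let $Q_r$ be the reply law of this other row. Use corruption probability $jp$ in the instance with the constant row, and $0$ in the other instance. In each instance these probabilities sum to at most

$$\lceil R/2\rceil\, jp\le(R+1)\epsilon(1-\gamma)\le(1-\gamma/2)\epsilon R.$$

**The cross term (supercritical).** Let $\theta=\min\{\kappa,\sigma/\sqrt n\}$ and $v=0$. In $v'$, give each of $\lfloor\epsilon R/(2p)\rfloor\le R$ rows a single entry $n\theta$, and set all other entries to zero. These rows have mean $\theta$ and variance at most $n\theta^2$, so $v'$ is admissible.

Take $Q_r=P[v'_r]$ and $\pi'_r=0$. Take $\pi_r=p$ on the changed rows and $0$ elsewhere. Then

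$$(\bar v-\bar v')^2\ge\left(\frac{\epsilon\theta}{4p}\right)^2=\frac{\epsilon^2}{16}\min\left\{\frac{\kappa^2}{p^2},\frac{s^2}{p}\right\}.$$

**The $p^{-2/3}$ term (supercritical).** Apply Lemma 3 with $\delta=\epsilon/2$, which is allowed because $b\ge C_0/\epsilon$. Give every worker the row $y$ in $v$ and the row $y'$ in $v'$. Let $Q_r$ be the pointwise maximum of the two probability mass functions, divided by its total mass $1+\mathrm{TV}(P[y],P[y'])$. This law dominates $1-\epsilon/2$ times each reply law, so we can take $\pi_r=\pi'_r=\epsilon/2$. $\square$

In the last construction all workers hold the same dataset. That term is therefore unavoidable even with shared data.

## 5 Robust Gradient Estimation

**Theorem 3.** *Fix $x$ and run steps 1 and 2 of Algorithm 1 at $x$ with $N\ge C(d+\log(R/\beta))/(\gamma\epsilon)^2$. With probability at least $1-\beta$, the estimate satisfies $\|\hat g-\nabla F(x)\|^2\le\Gamma$, where $\Gamma$ is as in Theorem 2.*

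### 5.1 Close reply laws have close means

The main step is a converse to Lemma 3.

**Lemma 4.** *Let $y,y'\in\mathbb R^n$ have variance at most $\sigma^2$, and suppose $\mathrm{dist}(P[y],P[y'])\le\delta$.*

1. *If $\delta\le3/4$, then $|\bar y-\bar y'|\le Cs\sqrt\delta$.*
2. *If $1/b\le\delta\le(1-\gamma)p$, then $|\bar y-\bar y'|\le C_\gamma\,s\,\delta\,p^{-1/3}\log^3(1/\delta)$.*

Part 1 is the usual consequence of bounded variance. For part 2, consider how many centered data points lie to the right of a location $x$. After deconvolution, the reply law determines a smoothed version of this count to within about $\delta/p<1$. Away from the data points smoothing has no effect, so the two integer counts must be equal there. A difference of means can therefore accumulate only near data points. In the units of Section 4.1, the variance bound limits that region to length about $p^{-1/3}$. The full proof is in Appendix B.

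### 5.2 Proof of Theorem 3

Let $v$ be the true array of gradients. Imagine that every worker draws a batch in every round, before any replies are replaced. Let $\widehat P_r$ be the empirical law of worker $r$'s original replies.

We use the Vapnik–Chervonenkis inequality for halfspaces [DL01, Chapters 2–4]. It states that, with probability at least $1-\beta$, the empirical law of $N$ independent samples from any law on $\mathbb R^d$ is within $C\sqrt{(d+\log(1/\beta))/N}$ of that law in $\mathrm{dist}$. By a union bound, with probability at least $1-\beta$ we have $\mathrm{dist}(P[v_r],\widehat P_r)\le\gamma\epsilon/4$ for all $r$. Assume this event.

The distance $\mathrm{dist}(\widehat P_r,\widehat Q_r)$ is at most the fraction of rounds in which $r$ is corrupt. These fractions average to at most $\epsilon$. Thus $v$ is feasible in step 2, and the selected array $v'$ satisfies

$$\frac1R\sum_r\delta_r\le2\epsilon(1+\gamma/4)\le\frac94\epsilon,\qquad\text{where }\delta_r=\mathrm{dist}(P[v_r],P[v'_r]).\tag{4}$$

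Let $\Delta=\|\bar v'-\bar v\|$, and assume $\Delta>0$. Put $u=(\bar v'-\bar v)/\Delta$ and $\Delta_r=\langle u,\bar v'_r-\bar v_r\rangle$. The numbers $\Delta_r$ average to $\Delta$, and admissibility gives $\Delta_r\le\Delta+2\kappa$.

For a threshold $\theta$, let $\alpha$ be the fraction of workers with $\delta_r>\theta$. Splitting the average gives

$$(1-\alpha)\Delta\le\frac1R\sum_{r:\,\delta_r\le\theta}\Delta_r+2\alpha\kappa.\tag{5}$$

Projection onto $u$ increases neither variances nor $\mathrm{dist}$, so Lemma 4 can be used to bound each $\Delta_r$.

**All batch sizes.** Take $\theta=3/4$. By (4), $\alpha\le3\epsilon\le3/4$. Lemma 4(1), Jensen's inequality and (5) give $\Delta\le C(s\sqrt\epsilon+\epsilon\kappa)$. Hence $\Delta^2\le C\Gamma_-$.

**The supercritical case.** Let $\theta_0=(1-\gamma/4)p$, so that $1/b\le\epsilon\le\theta_0$. If $\delta_r\le\theta_0$, apply Lemma 4(2) with margin $\gamma/4$ and $\delta=\max\{\delta_r,\epsilon\}$. This gives

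$$\Delta_r\le\omega\,(\delta_r+\epsilon),\qquad\text{where }\omega=C_\gamma\,s\,p^{-1/3}\log^3(1/\epsilon).$$

First use (5) with $\theta=\theta_0$. By (4), $\alpha\le3\epsilon/p$, and also

$$\alpha\le\frac{1+\gamma/4}{(1-\gamma/4)(1+\gamma)}\le1-\frac\gamma4.$$

Therefore $\Delta\le C_\gamma\,\epsilon\,(\omega+\kappa/p)$.

Next use (5) with $\theta=3/4$. For $\theta_0<\delta_r\le3/4$, Lemma 4(1) gives $\Delta_r\le Cs\sqrt{\delta_r}\le Cs\delta_r/\sqrt p$. Therefore $\Delta\le C\epsilon\,(\omega+s/\sqrt p+\kappa)$.

Taking the better of these two bounds and squaring gives $\Delta^2\le C_\gamma\Gamma_+(\log^6(1/\epsilon))$. $\square$

## 6 Future Work

We have not shown that a polynomial-time master attains $\Gamma_+$ all the way down to the threshold. The exact power of the logarithm in the $p^{-2/3}$ term is open. So are the shape of the transition when $p=(2+o(1))\epsilon$ and the optimal error when $p>2\epsilon$ but $m\ll1/\epsilon$. One could also change the workers' protocol, and ask which distribution over $b$-subsets gives the smallest error.

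## Appendix A: Proof of Lemma 3

*Independent sampling* includes each index independently with probability $p$.

**Claim 1.** *There is an absolute constant $C_1$ with the following property. If an event depends on the inclusion of at most $n/2$ fixed indices, then its probability under a uniform $b$-subset is at most $C_1$ times its probability under independent sampling.*

*Proof.* A uniform $b$-subset is an independent sample conditioned to have size $b$. Let $n_0\ge n/2$ be the number of remaining indices. The ratio of the two probabilities is at most

$$\frac{\max_j\Pr[\mathrm{Bin}(n_0,p)=j]}{\Pr[\mathrm{Bin}(n,p)=b]}.$$

Since $b=np$ and $p\le1/2$, Stirling's formula bounds the numerator above by $C/\sqrt b$ and the denominator below by $c/\sqrt b$. $\square$

**The datasets.** Let

$$k=\left\lceil\left(\frac{\log(1/p)}{p}\right)^{1/3}\right\rceil,$$

and let $h=2^u$ be the least power of two that is at least $(5+C_1)p/\delta$. The quantity inside the ceiling exceeds $1$, so $k$ is at most twice that quantity. In particular, $pk^2\le4(p\log^2(1/p))^{1/3}\le4$.

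Before scaling, the row $y$ consists of:

- $k$ *progression points*, with values $h,2h,\dots,kh$;
- for each *level* $i=1,\dots,u$, a collection of $n_i=\lceil p^{-1}\log(4^ik)\rceil$ pairs of points, each pair having values $0$ and $h2^{-i}$;
- zeros in all remaining positions.

The row $y'$ is obtained by adding $1$ to each progression point.

Both $u$ and $\log k$ are $O(\log(1/\delta))$. The progression and the pairs therefore use $O(p^{-1}\log^2(1/\delta))$ positions. This is at most $n/2$ by the hypothesis on $b$.

**Total variation.** Call a pair *split* if the batch contains exactly one of its points. Let $E_i$ be the event that level $i$ has no split pair. Let $I$ be the largest $i$ for which $E_i$ occurs, with $I=0$ if there is none. Let $Z$ be the number of progression points in the batch. The batch sum of $y'$ equals that of $y$ plus $Z$.

Condition on $Z$ and on the number of sampled points in each pair. The choices within split pairs are then independent fair bits. They are also independent of the set of sampled progression points, which is uniform.

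Choose one split pair at each level above $I$. Their contributions are the binary digits of a uniform variable on $\{0,\dots,h2^{-I}-1\}$, independent of the rest of the sum. Shifting the sum by $Z$ thus changes its conditional law by at most $Z2^I/h$ in total variation.

If $Z=1$ and $I=0$, we can say more. Adding the sampled progression point to this variable gives a uniform variable on $kh$ consecutive integers. The conditional distance is then at most $1/(kh)$.

Averaging over the conditioning,

$$\mathrm{TV}(P[y],P[y'])\le\frac{\Pr[Z=1]}{kh}+\frac{\mathbb E[Z(Z-1)]}{h}+\frac1h\sum_{i=1}^u2^i\,\mathbb E[Z\mathbf 1_{E_i}].$$

We have $\Pr[Z=1]\le kp$ and $\mathbb E[Z(Z-1)]\le k^2p^2$. Applying Claim 1 once for each progression point gives

$$\mathbb E[Z\mathbf 1_{E_i}]\le C_1kp\,\big(1-2p(1-p)\big)^{n_i}\le C_1kp\,e^{-pn_i}\le C_1p\,4^{-i}.$$

The distance is therefore at most $\frac ph(1+pk^2+C_1)\le\delta$.

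**Variance and means.** In either row, the sum of squares is at most

$$k(2kh)^2+\sum_{i=1}^un_ih^24^{-i}\le Ch^2\left(k^3+\frac{\log(1/p)}p\right)\le C_2h^2k^3$$

for an absolute constant $C_2$. Multiply both rows by $\sigma\sqrt{n/(C_2h^2k^3)}$. Their variances become at most $\sigma^2$, and the total variation distance is unchanged.

The unscaled means differ by $k/n$. After scaling,

$$(\bar y-\bar y')^2=\frac{\sigma^2}{C_2nh^2k}=\frac{ps^2}{C_2h^2k}\ge\frac{c\,s^2\delta^2}{pk},$$

because $h\le Cp/\delta$. Finally, $pk\le2p^{2/3}\log^{1/3}(1/p)$. This completes the proof of Lemma 3. $\square$

## Appendix B: Proof of Lemma 4

Set $a_i=(y_i-\bar y)/(\sigma\sqrt b)$, $a'_i=(y'_i-\bar y')/(\sigma\sqrt b)$, and $\Delta=(\bar y'-\bar y)/s$. By symmetry, assume $\Delta>0$. We have

$$\sum_ia_i=\sum_ia'_i=0,\qquad\sum_ia_i^2\le\frac1p,\qquad\sum_i(a'_i)^2\le\frac1p.\tag{6}$$

For a uniform $b$-subset $H$, let $S=\sum_{i\in H}a_i$ and $S'=\Delta+\sum_{i\in H}a'_i$. These are the two replies after a common affine change of units. Each has variance at most $\frac{b(n-b)}{n(n-1)}\cdot\frac1p\le1$. Define

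$$G(x)=\Pr[S'>x]-\Pr[S>x].$$

Then $\|G\|_\infty\le\delta$ and $\int G=\Delta$.

### B.1 Part 1, and part 2 for $p>1/3$

Chebyshev's inequality gives $3/4\ge G(\Delta/2)\ge1-8/\Delta^2$, so $\Delta^2\le32$. Both $S$ and $S'$ thus have second moment at most $33$, and $|G(x)|\le\min\{\delta,33/x^2\}$. Integrating,

$$\Delta\le\|G\|_1\le4\sqrt{33\delta}.$$

This proves part 1. For the rest of the appendix, assume the hypothesis of part 2 and write $\ell=\log(1/\delta)\ge\log2$. The bounds just proved still apply.

Suppose $p>1/3$. Then $|a_i|\le\sqrt3$, so $e^{\pm a_i}\le1\pm a_i+a_i^2$. By [Hoe63, Theorem 4], the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement. Hence $\mathbb Ee^{\pm S}\le(1+1/b)^b\le e$, and the same holds for $S'-\Delta$. It follows that $|G(x)|\le\min\{\delta,Ce^{-|x|}\}$. Integrating gives $\Delta\le C\delta\ell$, which suffices.

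### B.2 Passing to independent sampling

Let $\phi,\phi'$ be the characteristic functions of $S,S'$. Their counterparts under independent sampling are

$$\psi(t)=\prod_i(1-p+pe^{\mathrm ita_i}),\qquad\psi'(t)=e^{\mathrm it\Delta}\prod_i(1-p+pe^{\mathrm ita'_i}).$$

**Claim 2.** *For $|t|\le1$, both $|\phi(t)-\psi(t)|$ and $|\phi'(t)-\psi'(t)|$ are at most $3t^2/b$.*

*Proof.* It suffices to treat $\phi$. Let $X_1,\dots,X_n$ be a uniformly random ordering of the $a_i$. Put $S_j=X_1+\dots+X_j$, $f_j=\mathbb Ee^{\mathrm itS_j}$, and $U_i=e^{\mathrm itX_i}-1$. By exchangeability, for $0\le j\le n-2$,

$$f_{j+2}-2f_{j+1}+f_j=\mathbb E\big[e^{\mathrm itS_j}U_{j+1}U_{j+2}\big]
=\mathbb E\left[e^{\mathrm itS_j}\,\frac{(\sum_{i>j}U_i)^2-\sum_{i>j}U_i^2}{(n-j)(n-j-1)}\right].$$

By (6),

$$\Big|\sum_{i>j}U_i\Big|\le|tS_j|+\frac{t^2}{2p},\qquad\sum_i|U_i|^2\le\frac{t^2}p,\qquad\mathbb ES_j^2\le\frac1{2p}.$$

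For $j\le n/2-1$, the second difference therefore has modulus at most

$$\frac4{n^2}\left(\frac{2t^2}p+\frac{t^4}{2p^2}\right)\le\frac{6t^2}{b^2}.$$

Since $f_{n-j}=\overline{f_j}$, the same bound holds for all $j$. Summing second differences gives, for $-b\le l\le n-b$,

$$|f_{b+l}-f_b-l(f_{b+1}-f_b)|\le\frac{l(l-1)}2\cdot\frac{6t^2}{b^2}.$$

Now $\phi(t)=f_b$, and $\psi(t)=\mathbb Ef_{b+l}$ when $b+l\sim\mathrm{Bin}(n,p)$. This $l$ has mean $0$ and variance at most $b$. Taking expectations proves the claim. $\square$

### B.3 Deconvolution

From now on $p\le1/3$. Write $\hat f(t)=\int e^{\mathrm itx}f(x)\,dx$, and similarly for measures. Define the integer-valued function

$$D(x)=\#\{i:a'_i>x\}-\#\{i:a_i>x\},$$

and its dilates $D_j(x)=D(x/j)$. By (6),

$$\int D_j=0,\qquad\int|x|\,|D_j(x)|\,dx\le\frac{j^2}p,\qquad|D_j(x)|\le\frac{j^2}{px^2}.\tag{7}$$

Also, $\mathrm it\,\hat D_j(t)=\sum_i(e^{\mathrm ijta'_i}-e^{\mathrm ijta_i})$.

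Let $q=p/(1-p)$. Then $p\le q\le\min\{1/2,\ 3p/2,\ \sqrt p\}$. With $c_j=(-1)^{j-1}q^j/j$, we have

$$\log(1-p+pz)=\sum_{j\ge1}c_j(z^j-1)\qquad\text{for }|z|=1.$$

Let $\Lambda$ be the finite signed measure consisting of an atom of mass $\Delta$ at $0$ plus the density $\sum_{j\ge1}c_jD_j$. By (7), $|\hat D_j(t)|\le|t|j^2/p$, so $|\hat\Lambda(t)|\le C(1+|t|)$.

We will smooth $\Lambda$ with a compactly supported kernel. Let $\tau\in(0,1/24]$ be chosen later, and let $\nu=\lceil\ell\rceil+2$. Let $\rho$ be the density of a sum of $\nu$ independent uniform variables on $[-e/\tau,e/\tau]$. It is $1$-Lipschitz and supported in $[-W,W]$, where

$$1/\tau\le W:=\nu e/\tau\le C\ell/\tau.$$

Its Fourier transform satisfies $|\hat\rho(t)|\le\min\{1,(e|t|/\tau)^{-\nu}\}$. The constants $C$ below do not depend on $\tau$.

**Claim 3.** $\|\Lambda*\rho\|_\infty\le(1+C\tau)\delta$.

*Proof.* The sums under independent sampling have second moments at most $33$. Hence $\psi$ and $\psi'$ are $6$-Lipschitz, and both lie within $1/2$ of $1$ for $|t|\le2\tau$. On this interval, the series above gives their principal logarithms, by continuity from $t=0$. Therefore

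$$\mathrm it\hat\Lambda=\log\psi'-\log\psi=\Phi\cdot(\psi'-\psi),\qquad\text{where }\Phi=\int_0^1\frac{d\theta}{(1-\theta)\psi+\theta\psi'}.$$

On the same interval, $|\Phi|\le2$ and $\Phi$ is $24$-Lipschitz, with $\Phi(0)=1$. Since $\phi'-\phi=\mathrm it\hat G$ and $1/b\le\delta$, Claim 2 gives

$$|\hat\Lambda(t)-\Phi(t)\hat G(t)|\le12|t|\delta\qquad\text{for }|t|\le2\tau.\tag{8}$$

Let $\chi$ be the piecewise linear cutoff equal to $1$ on $[-\tau,\tau]$ and $0$ outside $[-2\tau,2\tau]$. Define $g$ by $\hat g=(\Phi-1)\chi$. Then $|\hat g|\le C\tau$ and $|\partial_t\hat g|\le C$ almost everywhere, and $\hat g$ is supported in an interval of length $4\tau$. By Cauchy–Schwarz and Plancherel,

$$\|g\|_1^2\le\frac\pi\tau\int(1+\tau^2x^2)|g(x)|^2dx=\frac{\|\hat g\|_2^2+\tau^2\|\partial_t\hat g\|_2^2}{2\tau}\le C\tau^2.\tag{9}$$

Let $E=\hat\Lambda-(1+\hat g)\hat G$. By (8), $|E(t)|\le12\tau\delta$ for $|t|\le\tau$. For all $t$ we have $|E(t)|\le C(1+|t|)$. Since $\nu\ge3$ and $e^{-\nu}\le\delta$,

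$$\int|E\hat\rho|\le24\tau^2\delta+C\tau e^{-\nu}\int_1^\infty(1+w)w^{-\nu}dw\le C\tau\delta.\tag{10}$$

Fourier inversion, followed by (9) and (10), now gives

$$\|\Lambda*\rho\|_\infty\le\|G*\rho\|_\infty+\|g*G*\rho\|_\infty+\frac1{2\pi}\int|E\hat\rho|\le(1+C\tau)\delta.\qquad\square$$

### B.4 Integrality

Let $A=\{0\}\cup\{a_i\}_i\cup\{a'_i\}_i$.

**Claim 4.** *If $\tau=c\gamma$ for a small enough absolute constant $c$, then $D(x)=0$ at every $x$ whose distance from $A$ exceeds $2W$.*

*Proof.* On $[x-W,x+W]$ the function $D$ is constant, and every point has absolute value greater than $W$. Hence the atom of $\Lambda$ contributes nothing to $(\Lambda*\rho)(x)$, and the term $j=1$ contributes exactly $qD(x)$.

By the last bound in (7), the remaining terms contribute at most

$$\frac1{pW^2}\sum_{j\ge2}jq^j\le C\tau p$$

in absolute value. Using Claim 3, $q\ge p$ and $\delta\le(1-\gamma)p$, we get

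$$p\,|D(x)|\le(1+C\tau)(1-\gamma)p+C\tau p<p.$$

Since $D(x)$ is an integer, it is zero. $\square$

### B.5 Completing the proof

Fix $\tau$ as in Claim 4, and let $V=A+[-3W,3W]$. By (6), at most $2/(pz^2)$ points of $A$ lie outside $[-z,z]$. Taking $z=(W/p)^{1/3}$ bounds the length of $V$:

$$|V|\le2(z+3W)+\frac{12W}{pz^2}=6W+14(W/p)^{1/3}.\tag{11}$$

The kernel $\rho$ vanishes outside $V$. By Claim 4, $D_j*\rho$ vanishes outside $jV=\{jx:x\in V\}$.

Let $J=\lceil4\ell/\log(1/p)\rceil$, and obtain $\Lambda_J$ from $\Lambda$ by deleting the terms with $j>J$. Since $\rho$ is $1$-Lipschitz, the first two facts in (7) give $\|D_j*\rho\|_\infty\le j^2/p$. Therefore

$$\|(\Lambda-\Lambda_J)*\rho\|_\infty\le\frac1p\sum_{j>J}jq^j\le Cq^{J/2}\le Cp^{J/4}\le C\delta.$$

Together with Claim 3, this shows that $|\Lambda_J*\rho|\le C\delta$ everywhere. This function vanishes outside $\bigcup_{j\le J}jV$. Its integral is $\Delta$, because each $D_j$ integrates to zero. By (11),

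$$\Delta\le C\delta J^2\Big(W+(W/p)^{1/3}\Big).\tag{12}$$

Since $J\le C\ell$ and $W\le C_\gamma\ell$, we obtain $\Delta\le C_\gamma\,\delta\,p^{-1/3}\ell^3$. Multiplying by $s$ completes the proof of Lemma 4. $\square$

## Appendix C: Convergence Proof of Theorem 2

Apply Theorem 3 at each iterate, conditionally on the past, with failure probability $\beta/K$. With probability at least $1-\beta$, we have $\|\hat g^t-\nabla F(x^t)\|^2\le\Gamma$ for all $t<K$. On this event, smoothness gives

$$
\begin{aligned}
F(x^{t+1})&\le F(x^t)-\frac1L\langle\nabla F(x^t),\hat g^t\rangle+\frac1{2L}\|\hat g^t\|^2\\
&=F(x^t)-\frac1{2L}\|\nabla F(x^t)\|^2+\frac1{2L}\|\hat g^t-\nabla F(x^t)\|^2\\
&\le F(x^t)-\frac1{2L}\|\nabla F(x^t)\|^2+\frac\Gamma{2L}.
\end{aligned}\tag{13}
$$

**Strongly-convex.** Substituting $\|\nabla F(x)\|^2\ge2\mu(F(x)-F^*)$ in (13) gives

$$F(x^{t+1})-F^*\le\left(1-\frac\mu L\right)\big(F(x^t)-F^*\big)+\frac\Gamma{2L}.$$

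Iterating and summing the geometric series proves the first bound.

**Non-convex.** Summing (13) over $t<K$ and using $F(x^K)\ge F^*$ proves the second bound. $\square$
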